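# THE SOLUTION SELECTED BY EMML WHEN THE DATA ARE RENEWED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the mean Poisson data $y$ from a stationary object admit many nonnegative solutions of $y=Px$. We apply EMML or SMART to a stream of independent frames of counts, taking $m$ steps on each frame and carrying the image forward. For nondegenerate systems and a large but fixed mean count per frame, we determine the almost sure long-run behavior. SMART fluctuates about the solution nearest to its starting vector in cross-entropy. EMML drifts through the solution set, guided by an explicit function that is convex for $m=1$, linear for $m=2$ and concave for $m\ge3$. For $m=1$ it selects the solutions of a log-determinant program, and for $m=2$ the solution of a linear program, which is supported on a Delaunay simplex. For $m\ge3$ it selects a locally minimizing vertex, which can be random. For $m\ge2$ all but $\operatorname{rank}P$ pixels tend to zero exponentially, and we find the rates to leading order.

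## 1. Introduction.

The EMML algorithm of Shepp and Vardi [1] and the SMART algorithm, which goes back to Darroch and Ratcliff [2], both find nonnegative solutions of $y=Px$. Byrne [3] develops the two side by side. In the consistent case both limits have maximal support. The SMART limit minimizes $KL(x,x^0)$ over the solutions, where $KL(a,b)=\sum a_j\log(a_j/b_j)+b_j-a_j$, while the EMML limit is left unidentified. Sparse images are forced in the inconsistent case, under a rank condition. Pouchol and Verdier [4] extend this dichotomy to measures.

These results concern a single data vector. A scanner keeps counting, however, and it is natural to apply the next few steps to the next frame of counts. With one step per frame this is the scheme of one-pass list-mode EM [5]. The argument that identifies the SMART limit survives a change of data, so SMART keeps its preferred solution. We ask whether EMML does too and, if it does not, where it goes.

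The answer depends on the number $m$ of steps per frame. Normalize $y$ and the columns of $P$ to sum to one. For a solution $x$, let $\lambda_1,\dots,\lambda_d$ be the nonzero eigenvalues of $\operatorname{diag}(y)^{-1}P\operatorname{diag}(x)P^T$, and put

$$\Phi_m(x)=\sum_a G_m(\lambda_a),\qquad G_m'(\lambda)=g_m(\lambda)=\frac{1-(1-\lambda)^m}{\lambda(2-\lambda)}. \tag{1.1}$$

We make two generic nondegeneracy assumptions, (A1) and (A2) below. We fix a large mean count $N$ per frame and discard the exponentially rare frames with a nearly empty bin. Then, almost surely and from every positive start, the long-run mean square distance of the EMML images from a minimizing set of $\Phi_m$ is $O(1/N)$.

For $m\le2$ that set consists of the global minimizers, so the start is forgotten (EMML 5 and 6). For $m\ge3$ it is a single locally minimizing vertex of the solution set (EMML 8). For $m\ge2$, therefore, the image becomes sparse without any inconsistency in the mean data. If $P$ has full row rank and only frames close to $y$ are kept, this happens even when every frame is solved exactly (EMML 9).

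Noise-driven drift along a set of equilibria is a known mechanism, studied by Katzenberger [6] and, for stochastic gradient descent, in [7,8,9]. The regularizer of Damian, Ma and Lee [8] has the same logarithmic form as $\Phi_1$. They show that an approximate stationary point is visited. Li, Wang and Arora [9] derive the limiting flow on finite time intervals as the step size vanishes. Pillaud-Vivien, Reygner and Flammarion [10] obtain a weighted Lasso from label noise in a quadratic parametrization, an analogue of our case $m=2$. The recursion for $m=1$ also describes wealth shares in evolutionary finance, where a column equal to $y$ is known to take all the mass [11]. That case is excluded by (A1).

What appears to be new here is the family (1.1), its change of convexity at $m=2$, and almost sure selection over infinite time at a fixed noise level, including the nonconvex case. Section 2 treats the two algorithms together until they part. Section 3 identifies the solution that EMML selects.

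## 2. The EMML and SMART algorithms with renewed data.

Let $P\ge0$ be an $I$ by $J$ matrix of rank $d<J$, with distinct columns that sum to one. Let $y>0$ sum to one, and let $L=\{x\ge0:Px=y\}$. We assume throughout:

**(A1)** $L$ is nonempty, and none of its members has fewer than $d$ nonzero entries.

The support of each vertex of $L$ then indexes a basis of the range of $P$. For each $j$ outside that support, an edge leaves the vertex along which $x_j$ is the only new positive entry. In particular $L$ has a positive member. Every member of $L$ dominates a fixed positive multiple of some vertex.

Fix $0<\kappa<\min y_i$. A *frame* $Y$ is a vector of independent Poisson counts with means $Ny_i$, divided by its total, where $N$ is an integer. Frames that are empty, or have an entry below $\kappa$, are discarded. The retained frames $Y^1,Y^2,\dots$ are independent. One step on a frame $Y$ is

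**EMML** $\quad x_j'=x_j\sum_iP_{ij}\,Y_i/(Px)_i$;

**SMART** $\quad x_j'=x_j\exp\big[\sum_iP_{ij}\log(Y_i/(Px)_i)\big]$.

Dividing the counts by their total only rescales these images. We start from $x^0>0$ and obtain $x^{n+1}$ from $x^n$ by $m$ steps on $Y^{n+1}$.

Products, logarithms and exponentials of vectors are taken entrywise. Write $W$ for the range of $P^T$ and $\Pi$ for the orthogonal projection onto $W^\perp=\ker P$. Put

$$\sigma=N^{-1/2},\qquad A=\operatorname{diag}(y)^{-1/2}P,\qquad \eta(x)=Ax-\sqrt y,\qquad \xi=(Y-y)/\sqrt y .$$

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $P,y,m,\kappa$. The same is true of the threshold in the phrase "$N$ is large", which we always assume. The symbol $o(1)$ denotes a quantity that tends to zero almost surely as $n\to\infty$ with $N$ fixed. We write $\operatorname{av}_n b_k=n^{-1}\sum_{k<n}b_k$, and $\mathbb E_n$ for expectation given the first $n$ frames.

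Given their total, the counts are multinomial, and a frame is discarded with exponentially small probability. The multinomial moments and Hoeffding's inequality therefore give two facts.

**(F1)** Let $\mathcal G$ be a standard Gaussian vector in $(\sqrt y)^\perp$. The moments of $\xi$ and $\sigma\mathcal G$ differ by $O(\sigma^4)$ up to order three, and by $O(\sigma^6)$ at order four.

**(F2)** $\mathbb E\exp(c|\xi|^2/\sigma^2)\le2$.

### 2.1. Projecting onto the solution set.

Let $a_j$ be the columns of $A$, and for $x\in\mathbb R^J$ let

$$H(x)=\sum_jx_ja_ja_j^T .$$

For $z\in L$ the matrix $H(z)$ is positive semidefinite and similar to a stochastic matrix, and $H(z)\sqrt y=\sqrt y$. By (A1) its eigenvalues on the range of $A$ lie in $[c,1]$. Inverses and other functions of $H(z)$ are taken on that range. With $Z=\operatorname{diag}(z)$, put

$$\Gamma(z)=Z-ZA^TH(z)^{-1}AZ .$$

This equals $Z^{1/2}QZ^{1/2}$, where $Q$ is the orthogonal projection onto $\ker(AZ^{1/2})$. So $\Gamma(z)$ is positive semidefinite, and its range consists of the members of $\ker P$ supported within the support of $z$.

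**LEMMA 2.1.** *For $z\in L$ and $u\in\mathbb R^J$ there is a unique member $\pi(z,u)$ of $L$ of the form $ze^{s-u}$ with $s\in W$. The map $\pi$ is smooth, including at the boundary of $L$, and its derivative in $u$ is $-\Gamma(\pi(z,u))$.*

*Proof.* By (A1), the function $\sum z_j(e^{s_j-u_j}-s_j)$ is strictly convex and coercive on $W$. Its critical point is characterized by $P(ze^{s-u})=y$. Write $s=A^T\theta$, with $\theta$ in the range of $A$. The derivative of $A(ze^{s-u})$ in $\theta$ is the invertible map $H(\pi(z,u))$, and implicit differentiation finishes the proof. □

For $x>0$ let $z(x)$ minimize $KL(z,x)$ over $L$, and let $V(x)=KL(z(x),x)$. Then $z(x)$ is the unique positive member of $L$ with $\log x-\log z(x)\in W$. It is the limit of SMART started at $x$ with exact data [3, SMART 8]. We abbreviate $z^n=z(x^n)$, $V_n=V(x^n)$ and $\eta^n=\eta(x^n)$.

**LEMMA 2.2.** *Let $x>0$, $z=z(x)$, $V=V(x)$ and $\eta=\eta(x)$. Then*

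$$|\log x-\log z|\le C(V+\sqrt V).$$

*For $|\eta|\le c$, the vector $x$ is a smooth function of $(z,\eta)$, up to the boundary of $L$. If $\sum x_j\le1$, then*

$$|x-z|\le C|\eta|,\qquad c\min(V,1)\le|\eta|^2\le C\,KL(y,Px)\le CV. \tag{2.1}$$

*Proof.* With $s=\log(x/z)\in W$ we have $V=\sum z_j(e^{s_j}-1-s_j)$. On the support of some vertex $z_j\ge c$, and the entries of $s$ on that support control $|s|$. Hence $V\ge c\min(|s|^2,|s|)$, which is the first claim.

The map $s\mapsto A(ze^s-z)=\eta$ is injective on $W$, by strict convexity of $\sum z_je^{s_j}$. It has an invertible derivative at $0$, uniformly over the compact set $L$. So for small $\eta$ the vector $s$ is smooth in $(z,\eta)$ and is $O(|\eta|)$. This proves the first two inequalities of (2.1) for small $\eta$, and they are trivial otherwise. The third is elementary. The fourth is $KL(Pz,Px)\le KL(z,x)$, from [3, (2.1)]. □

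The rates at which pixels vanish will be reduced costs in the sense of linear programming.

**LEMMA 2.3.** *For $\gamma\in\mathbb R^J$ there is a unique $R(\gamma)\ge0$ with $R(\gamma)-\gamma\in W$ and $\min_{x\in L}\langle R(\gamma),x\rangle=0$. The map $R$ is Lipschitz, positively homogeneous, and depends only on $\Pi\gamma$. For every positive $z\in L$,*

$$|\log z+R(-\log z)|\le C. \tag{2.2}$$

*Proof.* Take a vertex $\hat x$ minimizing $\langle\gamma,\cdot\rangle$ on $L$. Subtract from $\gamma$ the member of $W$ that agrees with it on the support of $\hat x$. Optimality along the edges at $\hat x$ shows that the difference is nonnegative. Any vector with the stated properties vanishes on that support, which gives uniqueness. Thus $R$ is linear on each of finitely many closed convex cones covering $\mathbb R^J$, and so it is Lipschitz.

Now let $\gamma=-\log z\ge0$. Then $\langle\gamma,\hat x\rangle\le\langle\gamma,z\rangle\le\log J$. So $\gamma$ is bounded on the support of $\hat x$, and the subtracted member of $W$ is bounded. □

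### 2.2. Staying near the solution set.

The next inequality is [3, EMML 6 and SMART 6] with perturbed data.

**EMML-SMART 1** *For $z\in L$, one step of either algorithm satisfies*

$$KL(z,x)-KL(z,x')\ge KL(y,Px)-KL(y,Y).$$

*Proof.* For both algorithms, concavity of the logarithm gives $\sum x_j'\le1$ and $\log(x_j'/x_j)\ge\sum_iP_{ij}\log(Y_i/(Px)_i)$. The left side is therefore at least $\sum y_i\log(Y_i/(Px)_i)+\sum x_j-1$, which is the right side. □

Note: since $Y\ge\kappa$, we have $KL(y,Y)\le C|\xi|^2$.

**SMART 2** *We have $z^n=z^0$ for all $n$, and $\operatorname{av}_n|x^k-z^0|^2\le C/N+o(1)$.*

*Proof.* Each step changes $\log x$ by a member of $W$, so $z^n=z^0$. Summing EMML-SMART 1 and using the law of large numbers gives $\operatorname{av}_nKL(y,Px^k)\le C\sigma^2+o(1)$. Now apply (2.1). □

From here on $x^n$ is the EMML sequence. Let $p$ be the least positive entry of $P$. Then

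$$(Px')_i\ge\sum_jP_{ij}^2x_jY_i/(Px)_i\ge p\kappa .$$

So after one step the iterates lie in $\Omega=\{x>0:\sum x_j=1,\ Px\ge p\kappa\}$, where the ratios $x_j'/x_j$ lie in $[c,C]$. By conditioning on the first frame, we may assume that $x^0\in\Omega$. Put $r_n=\sigma+|\eta^n|+|\xi^{n+1}|$.

**EMML 2** *We have*

$$V_n/n=o(1),\qquad \operatorname{av}_nV_k\le C\sigma^2+o(1),\qquad \operatorname{av}_nr_k^4\le C\sigma^4+o(1).$$

*If $V_0\le K\sigma^2$, then $\sup_n\mathbb E\,r_n^q\le C_{K,q}\,\sigma^q$ for every $q\ge1$.*

*Proof.* EMML-SMART 1 with $z=z^n$, together with (2.1), gives

$$V_{n+1}\le V_n-c\min(V_n,1)+C|\xi^{n+1}|^2. \tag{2.3}$$

Let $F_n=\exp(bV_n/\sigma^2)$, with $b>0$ a small constant. By (F2), for $l=1,2$,

$$\mathbb E_nF_{n+1}^l\le2F_n^l\exp\big(-lbc\min(V_n,1)/\sigma^2\big)\le\tfrac12F_n^l+C .$$

For the last inequality, separate the cases in which $V_n/\sigma^2$ is above or below a large constant.

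It follows that $\sup_n\mathbb EF_n^2\le F_0^2+C$. With (2.1) and (F2) this gives the moment bounds. It also shows that the martingale differences $F_{n+1}-\mathbb E_nF_{n+1}$ are bounded in $L^2$, so their averages tend to zero almost surely. Summing the inequality for $l=1$ now gives $\operatorname{av}_nF_k\le C+o(1)$. The remaining claims follow from this bound, (2.1), and the law of large numbers for $|\xi^k|^4$. □

### 2.3. The function to be minimized.

Let $g=g_m$, $G=G_m$ and $\Phi=\Phi_m$ be as in (1.1). Then $\Phi(x)=\operatorname{tr}G(H(x))$ is smooth near $L$, and $\partial\Phi/\partial x_j=a_j^Tg(H(x))a_j$. Up to additive constants,

$$\Phi_1(x)=-\log\det(2\,\mathrm{Id}-H(x)),\qquad \Phi_2(x)=\sum_jx_j\sum_iP_{ij}^2/y_i .$$

Write $S(z)=-\nabla^2\Phi(z)$, and $\|\cdot\|$ for the Frobenius norm.

**LEMMA 2.4.** *For $x,z\in L$ let $D=\Phi(x)-\Phi(z)-\langle\nabla\Phi(z),x-z\rangle$.*

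*(a) If $m=1$, then $D\ge\frac18\|H(x)-H(z)\|^2$.*

*(b) If $m\ge3$, then $D\le-c|\nabla\Phi(x)-\nabla\Phi(z)|^2$.*

*(c) If $m\ge3$ and $z$ is not a vertex, then $\Gamma(z)S(z)$ has a positive eigenvalue.*

*Proof.* Let $(\lambda_a,\phi_a)$ and $(\lambda_b',\phi_b')$ be orthonormal eigensystems of $H(z)$ and $H(x)$ on the range of $A$. As in the usual proof of Klein's inequality,

$$D=\sum_{a,b}\langle\phi_a,\phi_b'\rangle^2\big[G(\lambda_b')-G(\lambda_a)-g(\lambda_a)(\lambda_b'-\lambda_a)\big].$$

Part (a) follows from $g_1'\ge1/4$.

For $m\ge3$ put $t=1-\lambda$. Then

$$g=1+t^2+\dots+t^{m-2}\quad(m\text{ even}),\qquad g=1+t^2+\dots+t^{m-3}+\frac{t^{m-1}}{1+t}\quad(m\text{ odd}).$$

So $g'(\lambda)<0$ for $\lambda<1$. Because $g$ is decreasing and Lipschitz, the bracket above is at most $-c(g(\lambda_b')-g(\lambda_a))^2$. Hence $D\le-c\|g(H(x))-g(H(z))\|^2$, which gives (b).

For (c), the formula for the derivative of a matrix function [12, Ch. V] gives

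$$v^TS(z)v=-\sum_{a,b}g[\lambda_a,\lambda_b]\,(\phi_a^TH(v)\phi_b)^2 .$$

The divided difference $g[\lambda_a,\lambda_b]$ is nonpositive, and it is negative unless $\lambda_a=\lambda_b=1$. In particular $S(z)$ is positive semidefinite.

Since $z$ is not a vertex, there is a nonzero $v\in\ker P$ of minimal support within the support of $z$. That support has size $l\ge3$, because the columns are distinct probability vectors. Then $H(v)$ is a matrix of rank $l-1$ plus one of rank one, so $H(v)\ne0$. Also $H(z\pm\epsilon v)\le\mathrm{Id}$ for small $\epsilon$, so the block of $H(v)$ on the eigenspace $\lambda=1$ vanishes. Therefore $v^TS(z)v>0$. As $v$ lies in the range of $\Gamma(z)$, the matrix $\Gamma^{1/2}S\Gamma^{1/2}$ has a positive eigenvalue, and so does $\Gamma S$. □

**Definition** Call $z\in L$ a *Kuhn-Tucker point* if the continuous function

$$\Delta(z)=\max_{x\in L}\langle\nabla\Phi(z),z-x\rangle=\langle R(\nabla\Phi(z)),z\rangle$$

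vanishes at $z$.

For $m\ge2$ we shall need strict complementarity at the vertices.

**(A2)** If a vertex $x^*$ is a Kuhn-Tucker point, then $R_j(\nabla\Phi(x^*))>0$ whenever $x_j^*=0$.

Such a vertex is a strict local minimizer of $\Phi$ on $L$. By the formula for $\Delta$ it is isolated among the Kuhn-Tucker points. The set $\mathcal N$ of Kuhn-Tucker points that are not vertices is therefore compact. For $m=2$, (A2) says just that $\Phi_2$ has a unique minimizer on $L$.

Note: for $2\le I<J$, both assumptions hold for almost every pair $(P,y)$ with $L$ nonempty. This is clear for (A1). For (A2), fix a set of $I$ basic columns and a further column $j$. The derivative of $\Phi$ at the corresponding vertex, along the edge for $j$, is a rational function of $(P,y)$. It is negative when column $j$ is the mean of the basic columns, because $g(H)$ is positive definite. So it vanishes only on a null set.

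### 2.4. The drift of EMML.

Let $M^0,\dots,M^{m-1}$ be the vectors of ratios $x_j'/x_j$ in the steps on frame $n+1$. Each $M^k-\mathbf 1$ lies in $W$, though $\log M^k$ need not. Therefore

$$z^{n+1}=\pi(z^n,u^{n+1}),\qquad u^{n+1}=\sum_{k<m}(M^k-\mathbf 1-\log M^k). \tag{2.4}$$

We find the average of $u$ with a corrector, a standard device in stochastic approximation [13]. The case $m\ge3$ will require removing the cubic terms as well as the quadratic ones.

**EMML 3** *There is a decomposition*

$$\Pi u^{n+1}=\sigma^2\Pi\nabla\Phi(z^n)+\chi^n-\chi^{n+1}+\mu^{n+1}+\zeta^n \tag{2.5}$$

*in which $\chi^n$ and $\zeta^n$ are functions of $x^n$, $\mathbb E_n\mu^{n+1}=0$, and*

$$|\chi^n|\le C(\sigma+|\eta^n|)^2,\qquad|\zeta^n|\le C(\sigma+|\eta^n|)^4,\qquad|u^{n+1}|+|\mu^{n+1}|\le Cr_n^2 .$$

*For every unit vector $v\in\ker P$,*

$$\mathbb E_n\langle v,\mu^{n+1}\rangle^2\ge\tfrac12\sigma^4\|H(v)\|^2-C(\sigma+|\eta^n|)^5. \tag{2.6}$$

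*Proof.* Drop the index $n$, and mark values after the frame by a plus sign. By Lemma 2.2, $u$ and $\eta^+$ are smooth in $(z,\eta,\xi)$ when $\eta$ and $\xi$ are small. They are bounded everywhere, so the Taylor estimates below hold on all of $\Omega$.

Put $T=\mathrm{Id}-H(z)$ and $B=T^m$. Let $e_k$ be $\xi$ minus the value of $\eta$ after $k$ steps. Then $M^k-\mathbf 1=A^Te_k+O(r^2)$ and $e_{k+1}=Te_k+O(r^2)$. Consequently

$$\eta^+=B\eta+(\mathrm{Id}-B)\xi+O(r^2),\qquad u_j=\tfrac12\sum_{k<m}\langle a_j,T^k(\xi-\eta)\rangle^2+O(r^3), \tag{2.7}$$

and $z^+=z+O(r^2)$.

Let $U$ be the orthogonal complement of $\sqrt y$ in the range of $A$. It contains $\eta$ and is invariant under $T$, whose norm on $U$ is at most $1-c$. Since $H(v)\sqrt y=Av=0$, the matrix $H(v)$ is supported on $U$. Use an orthonormal eigenbasis of $T$ on $U$, with eigenvalues $t_a$. Let $\beta_a=t_a^m$, and let $h_{ab}$ be the entries of $H(v)$. Define

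$$c_2(z,\eta)=\tfrac12\sum_{k\ge0}\eta^TT^kH(v)T^k\eta=\tfrac12\sum_{a,b}\frac{h_{ab}\,\eta_a\eta_b}{1-t_at_b}.$$

By (2.7), the quadratic part of $\langle v,u\rangle+c_2(z^+,\eta^+)-c_2(z,\eta)$ is

$$\tfrac12\sum_{a,b}\frac{h_{ab}}{1-t_at_b}\Big[(1-\beta_a\beta_b)(\xi_a-\eta_a)(\xi_b-\eta_b)+\big(\beta_a\eta_a+(1-\beta_a)\xi_a\big)\big(\beta_b\eta_b+(1-\beta_b)\xi_b\big)-\eta_a\eta_b\Big].$$

The terms in $\eta_a\eta_b$ cancel. What remains is a form bilinear in $(\eta,\xi)$, plus

$$q(\xi)=\sum_{a,b}\frac{2-\beta_a-\beta_b}{2(1-t_at_b)}\,h_{ab}\,\xi_a\xi_b. \tag{2.8}$$

By (F1) the mean of the quadratic part is, up to $O(\sigma^4)$,

$$\sigma^2\sum_a\frac{1-t_a^m}{1-t_a^2}\,h_{aa}=\sigma^2\operatorname{tr}\big(g(H(z))H(v)\big)=\sigma^2\langle v,\nabla\Phi(z)\rangle .$$

The rest of $\langle v,u\rangle+c_2(z^+,\eta^+)-c_2(z,\eta)$ is a cubic form $p_3(z;\eta,\xi)$, with coefficients smooth in $z$, plus $O(r^4)$. Write $\simeq$ for equality up to $O((\sigma+|\eta|)^4)$. By (F1),

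$$\mathbb E\,p_3\simeq p_3(z;\eta,0)+\sigma^2\ell(z;\eta),$$

with $\ell$ linear in $\eta$. Put $c_3(z,\eta)=\sum_{k\ge0}p_3(z;B^k\eta,0)$. Then

$$\mathbb E\,c_3(z^+,\eta^+)-c_3(z,\eta)\simeq-p_3(z;\eta,0)+\sigma^2\ell'(z;\eta),$$

with $\ell'$ linear in $\eta$. Put $c_1(z,\eta)=\sum_{k\ge0}(\ell+\ell')(z;B^k\eta)$. Then

$$\sigma^2\big[\mathbb E\,c_1(z^+,\eta^+)-c_1(z,\eta)\big]\simeq-\sigma^2(\ell+\ell')(z;\eta).$$

All three series converge geometrically, together with their derivatives in $z$.

The sum $c_2+c_3+\sigma^2c_1$ is linear in $v$, so it equals $\langle v,\chi\rangle$ for some $\chi\in\ker P$. We have shown that $\mathbb E(\Pi u+\chi^+)-\chi\simeq\sigma^2\Pi\nabla\Phi(z)$. Let $\mu$ be $\Pi u+\chi^+$ minus its mean. This gives (2.5) and the bounds.

Finally, $\langle v,\mu\rangle$ is the centered version of $q(\xi)$ plus the bilinear form, up to an error of $L^2$ norm $O((\sigma+|\eta|)^3)$. By (F1), the covariance of those two terms is $O(\sigma^4|\eta|)$. Each fraction in (2.8) is at least $1/2$, since

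$$2-\beta_a-\beta_b\ge2-t_a-t_b\ge1-t_at_b .$$

The Gaussian variance formula and (F1) now give $\operatorname{Var}q\ge\frac12\sigma^4\|H(v)\|^2-C\sigma^6$, and (2.6) follows. □

Next we telescope the $KL$ distance, as in [3] and in the usual analysis of mirror descent.

**EMML 4** *Let $\gamma^n=\operatorname{av}_n\nabla\Phi(z^k)$. Then*

$$\tfrac1n\log z^n=-\sigma^2R(\gamma^n)+O(\sigma^4)+o(1), \tag{2.9}$$

*and the same holds with $x^n$ in place of $z^n$. Uniformly in $x\in L$,*

$$\frac{KL(x,z^n)}{n\sigma^2}=\operatorname{av}_n\langle\nabla\Phi(z^k),x-z^k\rangle+O(\sigma^2)+o(1). \tag{2.10}$$

*Also $\operatorname{av}_n|x^k-z^k|^2\le C\sigma^2+o(1)$.*

*Proof.* By (2.4), $\Pi(\log z^k-\log z^{k+1})=\Pi u^{k+1}$. Sum (2.5), using EMML 2 and the strong law for bounded martingale differences. This gives

$$-n^{-1}\Pi\log z^n=\sigma^2\Pi\gamma^n+O(\sigma^4)+o(1),$$

and Lemma 2.3 yields (2.9). The two assertions involving $x^n$ follow from Lemma 2.2 and EMML 2.

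For $x\in L$ we have

$$KL(x,z^{k+1})-KL(x,z^k)=\langle x-z^k,u^{k+1}\rangle+KL(z^k,z^{k+1}),$$

and

$$0\le KL(z^k,z^{k+1})\le\langle z^k-z^{k+1},u^{k+1}\rangle\le Cr_k^4 .$$

Substitute (2.5) and sum over $k<n$. After summation by parts, the terms in $\chi$ contribute $O(1)+O(\sum r_k^2r_{k+1}^2)$. The terms in $\zeta$ contribute $O(\sum r_k^4)$. The martingale terms contribute $o(n)$, uniformly in $x$ because they are affine in $x$. EMML 2 now gives (2.10). □

## 3. The solution selected by EMML.

The conclusions of EMML 5, 6, 8 and 9 hold almost surely, from every $x^0>0$.

### 3.1. One or two steps per frame.

**EMML 5** *Let $m=1$, assume (A1), and let $N$ be large. Let $L^*$ be the set of maximizers of $\det(2\,\mathrm{Id}-H(x))$ on $L$, and let $x^*\in L^*$. Then*

$$\operatorname{av}_n\operatorname{dist}(x^k,L^*)^2\le C/N+o(1),\qquad \frac Nn\log x^n=-R(\nabla\Phi_1(x^*))+O(N^{-1/2})+o(1).$$

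*Proof.* Lemma 2.4(a) shows that $L^*=\{x\in L:H(x)=H(x^*)\}$, and that

$$\langle\nabla\Phi(z),z-x^*\rangle\ge\tfrac18\|H(z)-H(x^*)\|^2\qquad(z\in L).$$

Take $x=x^*$ in (2.10). The left side is nonnegative, so

$$\operatorname{av}_n\|H(z^k)-H(x^*)\|^2\le C\sigma^2+o(1).$$

By Hoffman's theorem [14], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus $\operatorname{dist}(z,L^*)\le C\|H(z)-H(x^*)\|$ on $L$, and the first claim follows from the last assertion of EMML 4. We also obtain $\gamma^n=\nabla\Phi(x^*)+O(\sigma)+o(1)$, so (2.9) gives the second claim. □

**EMML 6** *Let $m=2$, assume (A1), and suppose that $x^*$ is the unique solution of*

$$\text{minimize }\ \sum_jx_j\sum_iP_{ij}^2/y_i\quad\text{subject to }Px=y,\ x\ge0 .$$

*If $N$ is large, then $z^n\to x^*$, and*

$$\operatorname{av}_n|x^k-x^*|^2\le C/N+o(1),\qquad\frac Nn\log x^n=-R(\nabla\Phi_m(x^*))+O(1/N)+o(1). \tag{3.1}$$

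*In particular, the $J-d$ pixels outside the support of $x^*$ tend to zero exponentially.*

*Proof.* Here $\gamma^n$ is the constant vector $\nabla\Phi_2$, and $R_j(\nabla\Phi_2)>0$ off the support of $x^*$. By (2.9) those entries of $z^n$ tend to zero, which forces $z^n\to x^*$. The rest is EMML 4. □

**Remark** For some $\theta$ we have $R_j(\nabla\Phi_2)=|a_j|^2-\langle\theta,a_j\rangle$. So the surviving $a_j$ lie on a sphere that has all the other $a_j$ outside it. They are the vertices of the Delaunay simplex containing $\sqrt y$, and $x^*$ lists the barycentric coordinates of $\sqrt y$. For this characterization of Delaunay simplices by linear programming, see Rajan [15].

### 3.2. Three or more steps per frame.

Now $\Phi$ is concave, and we must show that the sequence neither wanders forever nor remains near $\mathcal N$. That noise prevents convergence to unstable points is familiar for decreasing gains [16]. Our gain is fixed and $\mathcal N$ need not be discrete, so we use a variance estimate instead.

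**EMML 7** *Let $m\ge3$ and assume (A1) and (A2). There is $c_0>0$ with the following property. For every $K>0$ and every positive integer $\tau$ there are $\epsilon>0$ and $N_0$ such that*

$$\mathbb E\,|\nabla\Phi(z^{\tau N})-\nabla\Phi(z^0)|^2\ge c_0\tau\sigma^2$$

*whenever $N\ge N_0$, $x^0\in\Omega$, $V_0\le K\sigma^2$ and $\operatorname{dist}(z^0,\mathcal N)\le\epsilon$.*

*Proof.* Choose $\hat z\in\mathcal N$ with $|z^0-\hat z|\le\epsilon$. Let $\omega$ be the largest eigenvalue of $\Gamma(\hat z)S(\hat z)$, with unit eigenvector $v\in\ker P$. By Lemma 2.4(c) and compactness of $\mathcal N$, we have $\omega\ge c$. Since $\Phi$ depends on $x$ only through $H(x)$, we have $|S(\hat z)v|\le C\|H(v)\|$. Hence $\|H(v)\|\ge c$.

In the rest of the proof $n\le\tau N$, and $C'$ may depend on $K$ and $\tau$. Put

$$w^n=\sum_{k=1}^n\Pi u^k,\qquad f(w)=\Pi\nabla\Phi(\pi(z^0,w)).$$

Then $z^n=\pi(z^0,w^n)$. By Lemma 2.1, $Df(w)$ is $\Pi S\Gamma$ evaluated at $\pi(z^0,w)$. It is bounded and Lipschitz, uniformly in $z^0$.

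We compare $w^n$ with the deterministic sequence given by $\bar w^0=0$ and $\bar w^{n+1}=\bar w^n+\sigma^2f(\bar w^n)$. Let $\bar z^n=\pi(z^0,\bar w^n)$. The Kuhn-Tucker condition gives $\Gamma(\hat z)\nabla\Phi(\hat z)=0$, so

$$|\bar z^{n+1}-\bar z^n|\le C\sigma^2|\bar z^n-\hat z|+C\sigma^4 .$$

By Gronwall's inequality, $|\bar z^n-\hat z|\le C'(\epsilon+\sigma^2)$.

By (2.5) and the moment bounds in EMML 2, the difference $\delta^n=w^n-\bar w^n$ satisfies

$$\delta^n=\sigma^2\sum_{k<n}\big(f(w^k)-f(\bar w^k)\big)+\sum_{k=1}^n\mu^k+\text{an error of }L^4\text{ norm at most }C'\sigma^2 .$$

Burkholder's inequality bounds the $L^4$ norm of the martingale by $C'\sigma$. By Gronwall's inequality the same bound holds for $\delta^n$.

Write $\approx$ for equality up to an error of $L^2$ norm at most $C'(\epsilon+\sigma)\sigma$, and put $s_n=\langle v,\delta^n\rangle$. Taylor's formula gives

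$$\langle v,f(w^n)-f(\bar w^n)\rangle\approx\langle v,S(\hat z)\Gamma(\hat z)\delta^n\rangle=\omega s_n. \tag{3.2}$$

Thus $s_n\approx\omega\sigma^2\sum_{k<n}s_k+\sum_{k=1}^n\langle v,\mu^k\rangle$. One more use of Gronwall's inequality gives

$$s_n\approx\sum_{k=1}^n(1+\omega\sigma^2)^{n-k}\langle v,\mu^k\rangle .$$

The summands are orthogonal. By (2.6), each has variance at least $c\sigma^4-C'\sigma^5$.

Take $n=\tau N$ and $N$ large. Since $f(\bar w^n)$ is deterministic, (3.2) shows that the standard deviation of $\langle v,\nabla\Phi(z^n)\rangle$ is at least

$$c\sqrt\tau\,\sigma-C'(\epsilon+\sigma)\sigma .$$

Here $c$ does not depend on $K$ or $\tau$. Taking $\epsilon$ and $\sigma$ small proves the claim. □

We can now prove the main theorem.

**EMML 8** *Let $m\ge3$, assume (A1) and (A2), and let $N$ be large. Then $z^n$ converges to a vertex $x^*$ of $L$, possibly random, that is a strict local minimizer of $\Phi_m$ on $L$, and (3.1) holds. In particular, the $J-d$ pixels outside its support tend to zero exponentially.*

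*Proof.* We argue along a sample path on which the strong laws that we use hold.

*Step 1: the gradient is nearly constant over long initial stretches.* Since (2.10) is uniform in $x$, we may take $x=z^n$, which makes its left side zero. Lemma 2.4(b) then gives

$$\Phi(z^n)-\operatorname{av}_n\Phi(z^k)+c\,\operatorname{av}_n|\nabla\Phi(z^k)-\nabla\Phi(z^n)|^2\le C\sigma^2+o(1).$$

Choose a subsequence along which $\Phi(z^n)$ tends to $\limsup\Phi(z^n)$ and $\nabla\Phi(z^n)$ tends to some vector $\gamma$. Along it, the difference of the first two terms has nonnegative lower limit. So, along this subsequence,

$$\operatorname{av}_n|\nabla\Phi(z^k)-\gamma|^2\le C_1\sigma^2+o(1), \tag{3.3}$$

where $C_1$ depends only on $P,y,m,\kappa$.

Let $\hat x$ minimize $\langle\gamma,\cdot\rangle$ on $L$. For $z\in L$ we have

$$\Delta(z)\le\langle\nabla\Phi(z),z-\hat x\rangle+C|\nabla\Phi(z)-\gamma| .$$

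Hence (2.10) with $x=\hat x$ and (3.3) give, along the subsequence,

$$\operatorname{av}_n\Delta(z^k)\le C\sigma+o(1). \tag{3.4}$$

*Step 2: a Kuhn-Tucker vertex traps the sequence.* By (A2) there is $\rho>0$ such that, for every Kuhn-Tucker vertex $x^*$ and every $j$ outside its support, $R_j\ge\rho$ on the closed ball $\mathcal B$ of radius $2\rho$ about $\nabla\Phi(x^*)$.

Suppose that $|\gamma-\nabla\Phi(x^*)|\le\rho$ for one of these vertices. By (3.3), if $N$ is large, then $\gamma^n\in\mathcal B$ for infinitely many $n$. Whenever $n$ is large and $\gamma^n\in\mathcal B$, (2.9) gives $z_j^n\le\exp(-n\sigma^2\rho/2)$ off the support of $x^*$. Then $z^n$ is so close to $x^*$ that $\nabla\Phi(z^n)\in\mathcal B$. By convexity of the ball, $\gamma^{n+1}\in\mathcal B$.

By induction $\gamma^n\in\mathcal B$ for all large $n$. Therefore $z^n\to x^*$ and $\gamma^n\to\nabla\Phi(x^*)$, and EMML 4 gives (3.1).

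*Step 3: there is no other possibility.* Suppose that $|\gamma-\nabla\Phi(x^*)|>\rho$ for every Kuhn-Tucker vertex. We choose constants in the following order, none of them depending on $N$ or on the path.

1. By EMML 2, choose $K$ so that the indices with $V_k>K\sigma^2$ have upper density at most $1/4$.
2. Choose an integer $\tau>8C_1/c_0$.
3. Take $\epsilon$ from EMML 7. Decrease it so that $|\nabla\Phi(z)-\nabla\Phi(x^*)|\le\rho/2$ within distance $\epsilon$ of each Kuhn-Tucker vertex $x^*$.

Consider the indices $k<n$, with $n$ in the subsequence. By (3.4), the proportion for which $z^k$ is farther than $\epsilon$ from all Kuhn-Tucker points is at most $C_\epsilon\sigma+o(1)$. By (3.3), the proportion for which $z^k$ is within $\epsilon$ of a Kuhn-Tucker vertex is at most $C\sigma^2+o(1)$. So, for large $N$ and $n$, at least half of the indices satisfy both $V_k\le K\sigma^2$ and $\operatorname{dist}(z^k,\mathcal N)\le\epsilon$. If $\mathcal N$ is empty, this is already a contradiction.

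Otherwise let $D_k=|\nabla\Phi(z^{k+\tau N})-\nabla\Phi(z^k)|^2$. The Markov property and EMML 7 give $\mathbb E_kD_k\ge c_0\tau\sigma^2$ at each of these indices. Along each residue class modulo $\tau N$, the variables $D_k-\mathbb E_kD_k$ are bounded martingale differences. Their averages tend to zero, so along the subsequence

$$\operatorname{av}_nD_k\ge\tfrac12c_0\tau\sigma^2+o(1).$$

But (3.3) gives $\operatorname{av}_nD_k\le4C_1\sigma^2+o(1)$. This contradicts the choice of $\tau$. □

### 3.3. Solving every frame exactly.

Let $m=\infty$ mean that EMML is run to convergence on each frame. Put $g_\infty(\lambda)=1/(\lambda(2-\lambda))$, so that

$$\Phi_\infty(x)=\tfrac12\log\det H(x)-\tfrac12\log\det(2\,\mathrm{Id}-H(x)).$$

**EMML 9** *Let $m=\infty$ and $d=I$, and assume (A1) and (A2). Discard also the frames with $|Y-y|>\kappa_0$, where $\kappa_0>0$ is sufficiently small and fixed, and allow constants to depend on $\kappa_0$. Then each $x^n$, $n\ge1$, is a positive solution of $Px=Y^n$. For large $N$ the conclusions of EMML 8 hold.*

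*Proof.* Since $P$ is onto and $L$ has a positive member, every retained frame has a positive solution. In the consistent case EMML converges to a solution of maximal support [3, EMML 8], which gives the first claim. We may therefore take $\Omega=\{x>0:\sum x_j=1,\ |Px-y|\le\kappa_0\}$. Since $\eta^{n+1}=\xi^{n+1}$ is small, (2.1) gives $V_{n+1}\le C|\xi^{n+1}|^2$, and (2.3) holds.

It remains to justify the expansion (2.7). In one step the residual $e=\xi-\eta(x)$ becomes exactly

$$\big(\mathrm{Id}-H(x)\operatorname{diag}(y/Px)\big)e .$$

For complex $x$ near $L$, this matrix has operator norm at most $1-c$, and the step moves $x$ by at most $C|e|$. So, from a smaller complex neighborhood of $L$ and for small complex $\xi$, the iterates stay near $L$ and the residuals decay geometrically and uniformly. By (2.1), that neighborhood contains $\Omega$ if $\kappa_0$ is small.

The series (2.4) for $u$ is therefore analytic and may be expanded term by term. This gives (2.7), with $B=0$ on $U$. Lemma 2.4(b,c) holds because $g_\infty$ is smooth on $[c,1]$, with negative derivative for $\lambda<1$. The proofs of EMML 2, 3, 4, 7 and 8 now apply, with $\beta_a=0$. □

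### 3.4. An example.

Observe a two by two image through its row and column sums, each count going to its row or to its column with probability $1/2$. Let the row sums be $(1/2,1/2)$ and the column sums $(1/3,2/3)$. Then $d=3$, (A1) holds, and $L$ consists of the images

$$\begin{pmatrix}\frac16+\theta&\frac13-\theta\\[2pt] \frac16-\theta&\frac13+\theta\end{pmatrix},\qquad|\theta|\le\tfrac16 .$$

The nonzero eigenvalues of $H$ are $1$ and $\frac12\pm3\theta/\sqrt2$. So $d\Phi/d\theta$ has the sign of $\theta$ for $m=1$, and the opposite sign for $m\ge3$. In the latter case (A2) holds.

Start from the constant image. With exact data, both algorithms converge to the maximum entropy image $\theta=0$, by symmetry. With renewed data and large $N$, SMART stays near that image in mean square, and so does EMML with $m=1$. For finite $m\ge3$, EMML 8 shows that exactly one pixel of the first column tends to zero. Exchanging the rows preserves the law of the process, so each of the two is lost with probability $1/2$. For $m=2$ the function $\Phi_2$ is constant on $L$, and EMML 6 does not apply.

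**Comment** The drift is slow: by (3.1), a vanishing pixel loses a fixed factor in about $N$ frames. We have not estimated how large $N$ must be, and we have not treated systems that violate (A1) or, for $m\ge2$, (A2). The results concern renewed data, and they do not identify the limit of EMML for a single fixed data vector.

## REFERENCES

[1] L. Shepp and Y. Vardi, *Maximum likelihood reconstruction for emission tomography*, IEEE Trans. Med. Imag., Vol. 1 (1982), pp. 113–122.

[2] J. Darroch and D. Ratcliff, *Generalized iterative scaling for log-linear models*, Ann. Math. Statist., Vol. 43 (1972), pp. 1470–1480.

[3] C. Byrne, *Iterative reconstruction algorithms based on cross-entropy minimization*, in Image Models (and their Speech Model Cousins), IMA Vol. Math. Appl. 80, Springer (1996).

[4] C. Pouchol and O. Verdier, *The ML-EM algorithm in continuum: sparse measure solutions*, Inverse Problems, Vol. 36 (2020); arXiv:1909.01966.

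[5] A. Reader et al., *One-pass list-mode EM algorithm for high-resolution 3-D PET image reconstruction into large arrays*, IEEE Trans. Nucl. Sci., Vol. 49 (2002), pp. 693–699.

[6] G. Katzenberger, *Solutions of a stochastic differential equation forced onto a manifold by a large drift*, Ann. Probab., Vol. 19 (1991), pp. 1587–1628.

[7] G. Blanc, N. Gupta, G. Valiant and P. Valiant, *Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process*, arXiv:1904.09080.

[8] A. Damian, T. Ma and J. Lee, *Label noise SGD provably prefers flat global minimizers*, arXiv:2106.06530.

[9] Z. Li, T. Wang and S. Arora, *What happens after SGD reaches zero loss? A mathematical framework*, arXiv:2110.06914.

[10] L. Pillaud-Vivien, J. Reygner and N. Flammarion, *Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation*, arXiv:2206.09841.

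[11] I. Evstigneev, T. Hens and K. Schenk-Hoppé, *Market selection of financial trading strategies: global stability*, Math. Finance, Vol. 12 (2002), pp. 329–339.

[12] R. Bhatia, *Matrix Analysis*, Springer (1997).

[13] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer (1990).

[14] A. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, Vol. 49 (1952), pp. 263–265.

[15] V. Rajan, *Optimality of the Delaunay triangulation in $\mathbb R^d$*, Discrete Comput. Geom., Vol. 12 (1994), pp. 189–202.

[16] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., Vol. 18 (1990), pp. 698–712.
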